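# The Broximal Point Method with Entropy Balls: Exact Dimension-Free Optimality and the Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman Broximal Point Method (BregBPM) of Gruntkowska et al. (2025) repeatedly minimizes a convex function over the points within Bregman divergence $t^2$ of the current iterate. We determine how far its guarantee can be improved. If a minimizer lies within divergence $R^2$ of the starting point, then $K$ steps multiply the objective gap by at most $(1-Kt^2/R^2)_+^K$. For Kullback–Leibler (KL) balls on the simplex, we prove that this is *exactly* the dimension-free minimax value. The lower bound covers randomized algorithms that place their balls anywhere and see the entire objective on each ball. Thus, unlike Euclidean balls, KL balls admit no dimension-free acceleration.

We then locate the dimension at which acceleration disappears. In the same oracle model, for $t\le1$, the number of queries needed to reach relative accuracy $\varepsilon$ in dimension $d$ is

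$$\min\{d,\ d^{1/4}t^{-1/2},\ t^{-1}\},$$

up to factors polylogarithmic in $d$, $1/t$ and $1/\varepsilon$. For fixed $\varepsilon$, the middle term is tight up to constants throughout $t^{-2/3}\le d\le t^{-2}$. All bounds count oracle queries only.

## 1 Introduction

Minimization over a Euclidean ball can be accelerated. Roughly $(R/t)^{2/3}$ calls with radius $t$ suffice when a minimizer is at distance $R$ (Carmon et al., 2020), whereas repeatedly moving to the best point of the ball can take $R/t$ steps. When the variable is a probability distribution, trust regions are commonly defined by relative entropy (Peters et al., 2010; Schulman et al., 2015). We ask whether acceleration survives this change of geometry.

### 1.1 Convex optimization over the simplex

Let $\Delta$ be the probability simplex in $\mathbb R^d$, $d\ge2$, and let $\mathcal F_d$ be the class of continuous convex functions $f:\Delta\to\mathbb R$. We consider

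$$\min_{x\in\Delta}f(x),$$

starting from the uniform distribution $x_0$. We write $x_\star$ for a minimizer and $f_\star=f(x_\star)$. A point $\hat x\in\Delta$ is an *$\varepsilon$-solution* if

$$f(\hat x)-f_\star\le\varepsilon\,(f(x_0)-f_\star).$$

Logarithms are natural and $a_+=\max\{a,0\}$. Logarithms, quotients and inequalities of vectors are coordinatewise.

### 1.2 The Bregman broximal operator

For a convex kernel $h$, let $D_h(z,y)=h(z)-h(y)-\langle\nabla h(y),z-y\rangle$.

**Definition 1.1 (Gruntkowska et al., 2025).** The Bregman ball and the Bregman broximal operator with radius $t>0$ are

$$B_t(y)=\{z:D_h(z,y)\le t^2\},\qquad \operatorname{brox}^t_f(y)=\operatorname*{arg\,min}_{z\in B_t(y)}f(z).$$

Unless stated otherwise, $h(z)=\sum_i z_i\log z_i$ on $\Delta$, so that

$$D_h(z,y)=\mathrm{KL}(z,y)=\sum_i z_i\log(z_i/y_i),$$

with the usual conventions at zero. In particular, $\mathrm{KL}(z,x_0)\le\log d$ for every $z\in\Delta$.

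### 1.3 The method and its competitors

The method under study is

$$\boxed{x_{k+1}\in\operatorname{brox}^t_f(x_k)}\tag{BregBPM}$$

Gruntkowska et al. (2025, Appendix J) bound its relative gap after $K$ steps by $D_h(x_\star,x_0)/(Kt^2)$, for kernels that are differentiable on all of $\mathbb R^d$. We compare the method with every algorithm that uses the following stronger oracle, modeled on the local oracle of Carmon et al. (2020).

**Definition 1.2 (Local oracle).** A *local query* at $y\in\Delta$ returns the restriction of $f$ to $B_t(y)$. An algorithm makes adaptive, possibly randomized, local queries and then outputs any point of $\Delta$. We denote by $Q(d,t,\varepsilon)$ the least query budget with which some algorithm finds an $\varepsilon$-solution with probability at least $2/3$ for every $f\in\mathcal F_d$.

One local query determines $\operatorname{brox}^t_f(y)$. It also determines $\operatorname{brox}^t_{f+\psi}(y)$ for any known constraint or regularizer $\psi$.

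### 1.4 Summary of contributions

1. **Exact optimality.** BregBPM has relative gap at most $(1-Kt^2/R^2)_+^K$ whenever $D_h(x_\star,x_0)\le R^2$. For KL balls, no algorithm has a better dimension-free guarantee, for any $K$, $t$ and $R$ (Section 2).

2. **A lower bound in every dimension.** For $t\le1$ and $\varepsilon\le1/2$, randomized algorithms need $\Omega(\min\{d,M,\sqrt{M\log(1/\varepsilon)}\})$ local queries, where $M=t^{-2}\log(1+t\sqrt d)$ (Section 3). When $d\ge t^{-3}$, BregBPM matches this up to a constant at every such accuracy.

3. **A new intermediate rate.** For fixed $\varepsilon$ and $t^{-2/3}\le d\le t^{-2}$, the complexity is $\Theta(d^{1/4}t^{-1/2})$. The upper bound couples broximal steps with a soft center-of-gravity method (Section 4).

**Table 1:** Bounds on $Q(d,t,\varepsilon)$ for $t\le1$ and fixed $\varepsilon\le1/2$, up to constants depending only on $\varepsilon$.

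| Dimension | Lower bound | Upper bound | Method |
|---|---|---|---|
| $d\le t^{-2/3}$ | $d$ | $d\log(2/t)$ | center of gravity |
| $t^{-2/3}\le d\le t^{-2}$ | $d^{1/4}t^{-1/2}$ | $d^{1/4}t^{-1/2}$ | Algorithm 1 |
| $t^{-2}\le d\le t^{-3}$ | $t^{-1}\sqrt{\log(1+t\sqrt d)}$ | $t^{-1}\sqrt{\log d}$ | BregBPM |
| $d\ge t^{-3}$ | $t^{-1}\sqrt{\log d}$ | $t^{-1}\sqrt{\log d}$ | BregBPM |

### 1.5 Comments on scope

We do not charge for computation between queries. In particular, Algorithm 1 uses exact means of log-concave densities, and its purpose is to show that the lower bound is sharp.

The upper bounds in the first, third and fourth rows of Table 1 need only $\operatorname{brox}^t_f$ and function values. The second row applies the broximal operator to $f$ plus an explicit convex term. We do not know whether $\operatorname{brox}^t_f$ alone attains that rate on the full simplex. The logarithmic gaps in the first and third rows also remain open.

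## 2 BregBPM and Acceleration

We first sharpen the upper bound. The argument adapts the Euclidean analysis of Richtárik and Li (2026) to asymmetric divergences.

**Theorem 2.1.** *Consider either of the following settings:*

- *$h$ is the entropy kernel, $f\in\mathcal F_d$, and $x_0$ is uniform;*
- *$h$ is differentiable and strictly convex on $\mathbb R^d$, $f$ is proper, closed and convex, and $x_0\in\operatorname{dom}f$.*

*If a minimizer satisfies $D_h(x_\star,x_0)\le R^2$ with $R>0$, then for every $K\ge1$ the iterates of BregBPM satisfy*

$$f(x_K)-f_\star\le\Big(1-\frac{Kt^2}{R^2}\Big)_+^K\,(f(x_0)-f_\star).\tag{1}$$

Our first main result shows that (1) cannot be improved by any algorithm.

**Theorem 2.2.** *Fix $K\ge1$, $\eta\in(0,1)$ and $t,R>0$ with $Kt^2<R^2$. For all sufficiently large $d$ and every randomized algorithm making at most $K$ local queries, there is a polyhedral $f\in\mathcal F_d$ with $f(x_0)>f_\star$ and a minimizer satisfying $\mathrm{KL}(x_\star,x_0)\le R^2$, such that with probability at least $1-\eta$ the output obeys*

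$$f(\hat x)-f_\star\ge(1-\eta)\Big(1-\frac{Kt^2}{R^2}\Big)^K(f(x_0)-f_\star).$$

*Proof sketch.* Putting mass $b$ on a coordinate of mass about $1/d$ costs about $b\log d$ in divergence. A minimizer can therefore put mass about $R^2/(K\log d)$ on each of $K$ hidden coordinates, while a query ball reaches only about $t^2/\log d$ on a coordinate not yet discovered. We attach one affine function to each hidden coordinate and scale successive functions by about $1-Kt^2/R^2$. Each function then conceals all later ones. Full proofs of both theorems are in Appendix B. ∎

**Corollary 2.3.** *For all $K\ge1$ and $t,R>0$,*

$$\boxed{\ \sup_d\ \inf_{\mathcal A}\ \sup_f\ \frac{\mathbb E f(\hat x)-f_\star}{f(x_0)-f_\star}=\Big(1-\frac{Kt^2}{R^2}\Big)_+^K\ }$$

*Here $\mathcal A$ ranges over algorithms with $K$ local queries, and $f$ over the functions in $\mathcal F_d$ that have $f(x_0)>f_\star$ and a minimizer with $\mathrm{KL}(x_\star,x_0)\le R^2$.*

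We draw three conclusions.

- **The method terminates.** BregBPM is exact after $\lceil R^2/t^2\rceil$ steps. It has therefore finished by the time the bound $R^2/(Kt^2)$ drops below one.
- **Momentum does not help.** For $R\ge t$, the dimension-free cost of halving the gap is $\Theta(R/t)$. The Euclidean exponent $2/3$ becomes $1$.
- **The minimizer carries all the useful information.** Seeing the whole function on each ball does not improve the dimension-free worst case.

## 3 BregBPM and the Dimension

Theorem 2.2 lets $d$ grow with $t$ fixed. To describe finite dimensions, we assume from now on that $t\in(0,1]$ and $\varepsilon\in(0,1/2]$, and write

$$M=\frac{\log(1+t\sqrt d)}{t^2},\qquad L=\log\frac1\varepsilon .$$

A KL ball can change a coordinate of mass $O(1/d)$ by only $O(1/M)$, and this quantity governs the lower bound.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. If*

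$$K+1\le c\min\{d,\ M,\ \sqrt{ML}\},$$

*then every randomized algorithm with $K$ local queries fails, with probability at least $4/5$, to find an $\varepsilon$-solution of some polyhedral $f\in\mathcal F_d$ that has a minimizer $x_\star\ge x_0/2$. In particular,*

$$Q(d,t,\varepsilon)=\Omega\big(\min\{d,M,\sqrt{ML}\}\big).$$

*Proof sketch.* When $dt^2$ is small, the mass $1/d$ of a typical coordinate is much larger than $1/M$. By shifting its center, an algorithm can then change the order in which hidden affine functions appear, so the argument for Theorem 2.2 fails. We instead encode the affine functions by a sparse random table. Each query can be answered by reading $O(d)$ cells on average, while certifying an $\varepsilon$-solution in this simulation requires reading the entire table. See Appendix C. ∎

**Remark 3.2.** With $M$ replaced by $\min\{\sqrt d/t,\ t^{-2}\}$, the theorem also holds for the larger Hellinger balls $\{z:\|\sqrt z-\sqrt y\|_2\le t\}$. It therefore covers the reversed constraint $\mathrm{KL}(y,z)\le t^2$ as well.

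## 4 BregBPM and Cutting Planes

BregBPM needs $\Omega(1/t)$ steps in every dimension. Indeed, on $f(z)=1-z_1$ it must raise $z_1$ by at least $1/4$, and a step changes a coordinate by at most $2t$ (Fact A.1). For $d\ll t^{-2}$, Theorem 3.1 leaves room for a faster method, which we now construct.

### 4.1 Acceleration above a floor

Fix a positive vector $p$ with $\sum_ip_i<1$, and define

$$\Delta_p=\{z\in\Delta:z\ge p\},\qquad \|z\|^2=\sum_i\frac{z_i^2}{p_i},\qquad \|g\|_*^2=\sum_ip_ig_i^2 .$$

Let $F$ be continuous and convex on $\Delta_p$, and equal to $+\infty$ elsewhere.

> **Algorithm 1 (BregBPM with a soft center of gravity)**
>
> **Input:** $x^{\rm in}\in\Delta_p$, a budget $K\ge1$, and a parameter $W>0$.
>
> Set $x=x^{\rm in}$, $\tau=\min\{1,Kt/(256W)\}$ and $w=t/(2\tau)$. Let $\pi_0$ be the probability density on $\mathbb R^d$ proportional to $\exp\big(-\frac8w\sum_i|z_i|/\sqrt{p_i}\big)$.
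>
> **For** $k=0,\dots,K-1$:
>
> 1. Let $c_k$ be the mean of $\pi_k$, and let $v$ be its projection onto $\Delta_p$ in the norm $\|\cdot\|$.
> 2. If $\|c_k-v\|\ge w$, set $g_k=\dfrac{(c_k-v)/p}{w\|c_k-v\|}$ and go to step 5.
> 3. Set $y=(1-\tau)x+\tau v$ and take $x^+\in\operatorname{brox}^t_F(y)$. If $\mathrm{KL}(x^+,y)<t^2$, return $x^+$.
> 4. Set $n=\dfrac{\log(y/x^+)}{\|\log(y/x^+)\|_*}$ and $g_k=\dfrac{n}{\max\{w,\langle n,x^+-c_k\rangle\}}$. If $F(x^+)<F(x)$, replace $x$ by $x^+$.
> 5. Set $\ell_k(z)=(1+\langle g_k,z-c_k\rangle)_+$ and $\pi_{k+1}\propto\pi_ke^{-\ell_k}$.
>
> **Return** $x$.

**Theorem 4.1.** *Let $u\in\Delta_p$ satisfy $F(u)\le F(x^{\rm in})$ and $\sum_iu_i/\sqrt{p_i}\le W$. Algorithm 1 makes at most $K$ broximal calls, and its output satisfies*

$$F(x^{\rm out})-F(u)\le\exp\Big(-\frac{K^2t}{2^{15}W}\Big)\big(F(x^{\rm in})-F(u)\big).$$

*Proof sketch.* Each iteration either separates $c_k$ from $u$ with margin $w$, or contracts the gap by $e^{-\tau/3}$. Translating the Laplace prior by $u$ changes its density by a factor of at most $e^{8W/w}$, which limits how often the first alternative can occur. The normalization in step 4 bounds the damage caused by an incorrect cut. Consequently, the method needs neither a line search nor the value $F(u)$. See Appendix D. ∎

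**Remark 4.2.** Suppose that the problem is posed on $\Delta_{x_0/2}$ to begin with. Then $W=\sqrt{2d}$ is admissible, and Algorithm 1 needs only the broximal operator of the objective and function values. For $d\le t^{-2}$ it uses $O(\sqrt{ML})$ calls. This matches Theorem 3.1, including the dependence on $\varepsilon$, whenever $\sqrt{ML}\le d$.

### 4.2 The full simplex

A fixed floor costs a factor polynomial in $1/\varepsilon$. Lowering the floor in phases, while recentering with a logarithmic barrier, replaces this by logarithmic factors.

**Theorem 4.3.** *For each of the following budgets, a deterministic algorithm finds an $\varepsilon$-solution of every $f\in\mathcal F_d$ within that many local queries. The implied constants are absolute.*

1. $O\big(\min\{t^{-2}\log d,\ t^{-1}\sqrt{L\log d}\}\big)$;
2. $O\big(d^{1/4}t^{-1/2}\,\varepsilon^{-1/4}\sqrt L\big)$;
3. $O\big(d^{1/4}t^{-1/2}\,L\sqrt{\log d}\big)$;
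4. $O\big(d\log(2/t)\big)$.

**Corollary 4.4.** *Let $d\ge2$, $t\in(0,1]$ and $\varepsilon\in(0,1/2]$.*

1. *Up to factors polynomial in $\log d$, $\log(2/t)$ and $L$,*
$$Q(d,t,\varepsilon)=\min\{d,\ d^{1/4}t^{-1/2},\ t^{-1}\}.$$
2. *If $t^{-2/3}\le d\le t^{-2}$ and $\varepsilon$ is fixed, then $Q(d,t,\varepsilon)=\Theta(d^{1/4}t^{-1/2})$.*
3. *If $d\ge t^{-3}$, then $Q(d,t,\varepsilon)=\Theta\big(\min\{t^{-2}\log d,\ t^{-1}\sqrt{L\log d}\}\big)$, with absolute constants.*

Both statements are proved in Appendix E. At $d=t^{-2/3}$, the fixed-accuracy complexity equals the Euclidean rate $t^{-2/3}$. It then grows like $d^{1/4}$ until it reaches the unaccelerated rate $t^{-1}$ at $d=t^{-2}$.

## 5 Bregman balls and lower bounds in the literature

Gruntkowska et al. (2025) introduced BregBPM and proved finite termination for Euclidean balls. Gruntkowska and Richtárik (2025) studied general norm balls. For Euclidean balls, Richtárik and Li (2026, Theorems 3.3 and 3.4) proved the factor $((S-K)/(S+K))^K$, where $S$ is the squared initial distance divided by $t^2$. They also showed that the quadratic termination bound is asymptotically sharp for the Euclidean method. Our Theorem 2.1 follows their idea of charging slow objective progress to the decrease in distance. Our lower bounds apply to all algorithms.

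Carmon et al. (2020) established the exponent $2/3$ for Euclidean ball oracles, and Adil et al. (2024) treated $\ell_p$ balls. Carmon et al. (2024) obtained ball acceleration on the simplex. Their subproblems use entropy but are local in the $\ell_1$ norm, so their result is consistent with ours. A small $\ell_1$ ball can move far more mass onto a rare coordinate than a KL ball of the same radius.

The closest impossibility results concern gradient oracles under relative smoothness. Dragomir et al. (2022) rule out acceleration uniformly over kernels, and Aguirre and Ostrovskii (2026) rule it out for entropy. Theorem 2.2 exhibits the same phenomenon for an oracle that reveals a whole ball, and identifies the exact minimax value. We know of no earlier lower bound for KL-ball oracles.

Several of our tools are classical. Maxima of affine functions that reveal one piece at a time go back to Nemirovski and Yudin (1983). Algorithm 1 combines the usual coupling of accelerated methods with centers of gravity (Levin, 1965; Newman, 1965) and exponential weights (Littlestone and Warmuth, 1994). Its pairing of an $\ell_1$ domain with Euclidean margins is the nonstandard setting raised by Guzmán (2015). For correct cuts, a bound like our Lemma D.1 can be derived, up to logarithms, from the Steiner-point analysis of Bubeck et al. (2020). That analysis suggested our approach, and we claim no priority for this ingredient. The recentering in Appendix E uses the standard rounding property of analytic centers.

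# Appendix

## A Basic Facts

**Fact A.1.** *For $z,y\in\Delta$ we have $\mathrm{KL}(z,y)\ge\|\sqrt z-\sqrt y\|_2^2$. If $z\in B_t(y)$, then for every $i$,*

$$|\sqrt{z_i}-\sqrt{y_i}|\le t,\qquad z_i\log\frac{z_i}{ey_i}\le t^2 .$$

*Proof.* Write $\mathrm{KL}(z,y)=\sum_i\big(z_i\log(z_i/y_i)-z_i+y_i\big)$. Applying $\log a\le a-1$ to $a=\sqrt{y_i/z_i}$ shows that the $i$th term is at least $(\sqrt{z_i}-\sqrt{y_i})^2$. The cases with a zero coordinate are immediate. All terms are thus nonnegative, so each is at most $t^2$ when $z\in B_t(y)$. ∎

**Fact A.2 (Grünbaum, 1960; Lovász and Vempala, 2007).** *Under a log-concave probability density on a Euclidean space, every closed halfspace containing the mean has probability at least $1/e$.*

The next lemma applies to both settings of Theorem 2.1, and to the functions $F$ of Section 4.1. In the entropy case we assume $y>0$.

**Lemma A.3 (One broximal step).** *Let $y\in\operatorname{dom}F$ and $x^+\in\operatorname{brox}^t_F(y)$, and suppose that $F(u)<F(x^+)$ for some $u$. Then $D_h(x^+,y)=t^2$, and $x^+>0$ in the entropy case. Moreover, the affine function*

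$$G(z)=\langle\nabla h(y)-\nabla h(x^+),\,z-x^+\rangle$$

*has the following properties.*

1. *$G(y)\ge t^2$, and $m:=-G(u)\ge0$.*
2. *$D_h(u,y)-D_h(u,x^+)=t^2+m$.*
3. *If $x\in\operatorname{dom}F$ and $G(x)>0$, then*
$$F(x^+)-F(u)\le\frac{m}{m+G(x)}\,\big(F(x)-F(u)\big).$$

*Proof.* Let $C=\{z:F(z)\le F(x^+)\}$. For $z\in C$ and $\lambda\in(0,1]$, the point $(1-\lambda)z+\lambda u$ has value below $F(x^+)$, so it lies outside $B_t(y)$. Letting $\lambda\downarrow0$ gives $D_h(z,y)\ge t^2$. Hence $x^+$ minimizes $D_h(\cdot,y)$ over the convex set $C$, and the minimum is $t^2$.

In the entropy case, $C$ contains the positive point $(1-\lambda)u+\lambda y$ for small $\lambda>0$. If $x^+$ had a zero coordinate, the derivative of $D_h(\cdot,y)$ at $x^+$ toward that point would be $-\infty$, contradicting minimality. So $x^+>0$.

First-order optimality now gives $G\le0$ on $C$, whence $m\ge0$. Also,

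$$G(y)=D_h(x^+,y)+D_h(y,x^+)\ge t^2.$$

Expanding the divergences gives $D_h(u,y)-D_h(u,x^+)=D_h(x^+,y)-G(u)$, which is part 2.

For part 3, take $\lambda\in\big(m/(m+G(x)),\,1\big]$. Then $G(\lambda x+(1-\lambda)u)>0$, so this point is outside $C$. By convexity, $F(x^+)<\lambda F(x)+(1-\lambda)F(u)$. Let $\lambda$ decrease to $m/(m+G(x))$. ∎

## B Convergence Theory: The Dimension-Free Case

### B.1 Proof of Theorem 2.1

The objective values are nonincreasing, so we may assume that none of $x_0,\dots,x_K$ is optimal. In the entropy case, Lemma A.3 shows inductively that these iterates are positive. Put

$$a_k=D_h(x_\star,x_k)-D_h(x_\star,x_{k+1}).$$

Lemma A.3 with $x=y=x_k$ and $u=x_\star$ gives $a_k=t^2+m\ge t^2$ and

$$\frac{f(x_{k+1})-f_\star}{f(x_k)-f_\star}\le\frac{m}{m+t^2}=1-\frac{t^2}{a_k}.$$

Since $\sum_{k<K}a_k\le R^2$, the inequalities between the geometric, arithmetic and harmonic means yield

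$$\prod_{k<K}\Big(1-\frac{t^2}{a_k}\Big)\le\Big(1-\frac{t^2}{K}\sum_{k<K}\frac1{a_k}\Big)^K\le\Big(1-\frac{Kt^2}{R^2}\Big)^K.\qquad∎$$

### B.2 Proof of Theorem 2.2

**The instance.** Let $\lambda=\log d$, and define

$$b_K=\frac1{\lambda^2},\qquad b_0=\dots=b_{K-1}=b=\frac1K\Big(\frac{R^2}{\lambda}-\frac1{\lambda^2}\Big),$$

$$\gamma=\frac{t^2}{\lambda-3\log\lambda-1},\qquad\theta=1-\frac\gamma b .$$

As $d\to\infty$, we have $\theta\to1-Kt^2/R^2$. Take $d$ large enough that $\theta\in(0,1)$, $\gamma\ge\lambda^{-2}$, $b>1/d$ and $R^2\le\lambda$.

Draw $i_0,\dots,i_K$ independently and uniformly from $\{1,\dots,d\}$. Set

$$\varphi_k(z)=\theta^k\Big(1-\frac{z_{i_k}}{b_k}\Big),\qquad f_k=\max\{0,\varphi_0,\dots,\varphi_k\},\qquad f=f_K .$$

Since $\sum_kb_k=R^2/\lambda$, the point

$$x_\star=\Big(1-\frac{R^2}\lambda\Big)x_0+\sum_{k=0}^Kb_ke_{i_k}$$

lies in $\Delta$, where $e_i$ denotes a coordinate vector. It satisfies $f(x_\star)=0=f_\star$. Convexity of $\mathrm{KL}(\cdot,x_0)$ gives $\mathrm{KL}(x_\star,x_0)\le\lambda\sum_kb_k=R^2$. Also $0<f(x_0)\le1$.

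**Light coordinates stay small.** Suppose that $y_i\le\lambda/d$ and $z\in B_t(y)$. We claim that $z_i\le\gamma$. This is clear if $z_i<\lambda^{-2}$. Otherwise $\log(z_i/(ey_i))\ge\lambda-3\log\lambda-1$, and the claim follows from Fact A.1.

**A reference run.** We may assume that the algorithm makes exactly $K$ queries. Run it, but answer the query $y_k$, for $k=0,\dots,K-1$, with the restriction of $f_k$ to $B_t(y_k)$. Should these answers become inconsistent with every convex function, continue with any fixed rule. Denote the output by $y_K$.

The point $y_k$ depends only on the algorithm's coins and on $i_0,\dots,i_{k-1}$. At most $d/\lambda$ of its coordinates exceed $\lambda/d$. Hence the event

$$E=\big\{(y_k)_{i_k}\le\lambda/d\ \text{ for }k=0,\dots,K\big\}$$

has probability at least $1-(K+1)/\lambda$.

On $E$, for $k<j\le K$ and $z\in B_t(y_k)$,

$$\varphi_k(z)\ge\theta^k(1-\gamma/b)=\theta^{k+1}\ge\theta^j\ge\varphi_j(z).$$

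Thus $f=f_k$ on $B_t(y_k)$, and the reference run coincides with the true run on $f$. Its output satisfies

$$f(y_K)\ge\varphi_K(y_K)\ge\theta^K(1-\lambda^3/d).$$

The right-hand side tends to $(1-Kt^2/R^2)^K$, and $\mathbb P(E)\to1$ uniformly over algorithms. By averaging, some fixed choice of $i_0,\dots,i_K$ has the required property. ∎

Corollary 2.3 follows from Theorem 2.1 and from Theorem 2.2 with $\eta\downarrow0$.

## C Lower Bounds: Every Dimension

**Lemma C.1.** *Let $\gamma=11/M$, $y\in\Delta$ and $\tilde y_i=\min\{y_i,2/d\}$. Every $z\in B_t(y)$ satisfies*

$$z_i\ge\tilde y_i-\gamma\quad\text{for all }i,\qquad z_i\le y_i+\gamma\quad\text{whenever }y_i\le2/d .$$

*Proof.* Let $s=t\sqrt d$. Since $\log(1+s)\le s$, we have $t^2/s\le1/M$. By Fact A.1, $\sqrt{z_i}\ge(\sqrt{\tilde y_i}-t)_+$, so

$$\tilde y_i-z_i\le2t\sqrt{\tilde y_i}\le3t^2/s.\tag{2}$$

This proves the first claim. Now suppose that $y_i\le2/d$. Fact A.1 also gives

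$$z_i-y_i\le2t\sqrt{y_i}+t^2\le3t^2/s+t^2,\tag{3}$$

which is at most $4/M$ when $s\le1$. If $s>1$ and $z_i>\gamma$, then

$$\frac{z_i}{ey_i}>\frac{11s}{2e}\ge1+s.$$

It follows that $z_i\log(z_i/(ey_i))>11t^2$, contradicting Fact A.1. ∎

Inequalities (2) and (3) use only the Hellinger bound. They therefore prove the lemma for Hellinger balls with $M=\min\{\sqrt d/t,t^{-2}\}$. The proof below uses the ball only through this lemma, so Remark 3.2 follows.

### C.1 Proof of Theorem 3.1

Set $J=80(K+1)$, and choose the constant $c$ so that the hypothesis reads

$$880J\le\min\{d,M,\sqrt{ML}\}.$$

Let $b=1/(20J)$ and $\theta=1-2\gamma/b=1-440J/M$. Then

$$\frac2d\le\frac b{10},\qquad\frac12\le\theta<1,\qquad\theta^J\ge e^{-880J^2/M}\ge\sqrt\varepsilon .\tag{4}$$

**The instance.** Consider a table with columns $i=1,\dots,d$ and rows $j=1,\dots,J$. Mark each cell independently with probability $1/d$. Define

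$$\varphi_{ij}(z)=\theta^j(1-z_i/b),\qquad f(z)=\max\Big\{0,\ \max_{(i,j)\text{ marked}}\varphi_{ij}(z)\Big\}.$$

Clearly $0\le f\le1$. By Markov's inequality, with probability at least $9/10$ there are at most $10J$ marks. In that case, putting mass $b$ on every column that contains a mark uses total mass at most $1/2$. Hence $f$ vanishes at some $x_\star\in\Delta$ with $x_\star\ge x_0/2$.

**Ranks.** Fix a query center $y$. Call column $i$ *light* if $y_i\le2/d$. At least half of the columns are light. Let $q_i=1-\tilde y_i/b\in[9/10,1]$, and let $\nu_i\ge0$ be the integer with

$$\theta^{\nu_i+1}<q_i\le\theta^{\nu_i}.$$

The *rank* of cell $(i,j)$ is $j+\nu_i$. Every column that is not light has the largest value of $\nu_i$.

By Lemma C.1, on $B_t(y)$ we have $1-z_i/b\le q_i+\gamma/b\le q_i/\theta$ for every $i$. For light $i$ we also have $1-z_i/b\ge q_i-\gamma/b\ge\theta q_i$. Therefore, on this ball,

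$$\varphi_{ij}\le\theta^{j+\nu_i-1}\ \text{ for all }i,\qquad\varphi_{ij}\ge\theta^{j+\nu_i+2}\ \text{ for light }i.\tag{5}$$

**Answering a query.** We simulate the oracle by reading cells of the table, remembering all cells read earlier.

1. Go through the cells of the light columns in order of increasing rank, breaking ties by a fixed rule. Stop at the first marked cell and let $r$ be its rank. If there is none, set $r=\infty$.
2. Read all cells of rank at most $r+2$ in the light columns.
3. In every row of which at least half has been read so far, read the remaining cells.

After these steps, every cell of rank at most $r+2$ has been read. For a light column this is step 2. If $(i,j)$ has rank at most $r+2$ and column $i$ is not light, then every light cell in row $j$ also has rank at most $r+2$, so step 3 completes that row.

By (5), on $B_t(y)$ the marked cell found in step 1 dominates all cells of rank at least $r+3$. The cells read therefore determine the restriction of $f$ to $B_t(y)$. If $r=\infty$, the entire table has been read.

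**Counting.** Conditionally on the algorithm's coins and all earlier reads, a newly read cell is marked with probability $1/d$. Hence step 1 reads at most $d$ new cells in expectation. Step 2 adds only cells of ranks $r$, $r+1$ and $r+2$, and thus at most $3d$ cells. Over the whole run, step 3 reads no more cells in any row than steps 1 and 2 do.

Simulate the $K$ queries, followed by one extra query at the output $\hat x$. The expected number of cells read is at most $8d(K+1)=dJ/10$. So with probability at least $9/10$ some cell remains unread.

In that event the extra query has $r<\infty$, so some marked cell $(i,j)$ has $\hat x_i\le2/d$. By (4),

$$f(\hat x)\ge\tfrac9{10}\theta^J\ge\tfrac9{10}\sqrt\varepsilon>\varepsilon .$$

With probability at least $4/5$, this inequality holds and the table has at most $10J$ marks. Then $f_\star=0$ and $f(x_0)\le1$, so $\hat x$ is not an $\varepsilon$-solution. Averaging gives a fixed table with at most $10J$ marks on which the algorithm fails with probability at least $4/5$.

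We have shown that $Q+1>c\min\{d,M,\sqrt{ML}\}$. Finally, $Q\ge1$, because the functions $1-z_1$ and $1-z_2$ have disjoint sets of $\varepsilon$-solutions. This gives the last assertion. ∎

## D Convergence Theory: The Soft Center of Gravity

**Lemma D.1.** *Let $\pi_k$, $c_k$ and $\ell_k$ be defined as in Algorithm 1, for any vectors $g_k$ with $\|g_k\|_*\le1/w$. If $\sum_i|u_i|/\sqrt{p_i}\le W$, then*

$$\sum_{k<K}\ell_k(u)\ge\frac K8-\frac{8W}w .$$

*Proof.* Let $Z_k=\int\pi_0(z)\exp\big(-\sum_{j<k}\ell_j(z)\big)\,dz$. Each $\pi_k$ is log-concave. The function $\ell_k$ is nonnegative, and it is at least $1$ on a halfspace containing $c_k$. By Fact A.2,

$$\frac{Z_{k+1}}{Z_k}=\mathbb E_{\pi_k}e^{-\ell_k}\le1-\frac1e\Big(1-\frac1e\Big)\le e^{-1/4}.$$

Thus $\log Z_K\le-K/4$.

For a lower bound, let $\xi\sim\pi_0$. Its coordinates are independent and symmetric, with variances $2(w/8)^2p_i$. Consequently,

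$$\mathbb E\,\ell_k(u+\xi)\le\ell_k(u)+\mathbb E\langle g_k,\xi\rangle_+\le\ell_k(u)+\frac12\cdot\frac{\sqrt2\,w}{8}\|g_k\|_*\le\ell_k(u)+\frac18 .$$

The triangle inequality gives $\pi_0(u+z)\ge e^{-8W/w}\pi_0(z)$ for all $z$. A change of variables and Jensen's inequality now yield

$$\log Z_K\ge-\frac{8W}w-\sum_{k<K}\mathbb E\,\ell_k(u+\xi)\ge-\frac{8W}w-\sum_{k<K}\ell_k(u)-\frac K8 .$$

Comparing the two bounds proves the lemma. ∎

### D.1 Proof of Theorem 4.1

If the algorithm returns in step 3, its output minimizes $F$ by Lemma A.3. We may therefore assume that it completes $K$ iterations and that $F(x^{\rm out})>F(u)$. Then every point $x^+$ that it computes satisfies $F(x^+)>F(u)$.

Both definitions of $g_k$ satisfy $\|g_k\|_*\le1/w$. Since $8W/w=16W\tau/t\le K/16$, Lemma D.1 gives

$$\sum_{k<K}\ell_k(u)\ge K/16 .\tag{6}$$

We show that each term is at most $2$, and that each positive term forces a contraction of the gap.

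**Iterations that use step 2.** The optimality condition for the projection gives $\langle(c_k-v)/p,\,u-v\rangle\le0$. Hence $\langle g_k,u-c_k\rangle\le-\|c_k-v\|/w\le-1$, and $\ell_k(u)=0$.

**Iterations that use step 4.** Let $g=\log(y/x^+)$. Since $y,x^+\ge p$, the mean value theorem gives

$$\langle g,y-x^+\rangle\ge\sum_ip_ig_i^2=\|g\|_*^2 .$$

By Lemma A.3, the same inner product is at least $t^2$. Taking the geometric mean of these bounds, we see that the normalized function $G(z)=\langle n,z-x^+\rangle$ satisfies

$$G(y)\ge t=2\tau w .$$

Part 3 of Lemma A.3 is unaffected by this normalization. Put

$$a=G(c_k),\qquad m=-G(u)\ge0,\qquad w'=\max\{w,-a\}.$$

Then

$$\ell_k(u)=\Big(1-\frac{m+a}{w'}\Big)_+\le2 .$$

Suppose that $\ell_k(u)>0$, that is, $m+a<w'$. Then $a<w$, since $a\ge w$ would give $w'=w\le m+a$. Checking the two possible values of $w'$, we obtain

$$m<w'-a\le2(w-a).$$

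On the other hand, $\|v-c_k\|<w$ gives $G(v)\le a+w$. For the current point $x$, before it is updated,

$$(1-\tau)G(x)=G(y)-\tau G(v)\ge\tau(w-a)>0 .$$

It follows that $\tau<1$, $G(x)>0$ and $m\le2G(x)/\tau$. By Lemma A.3,

$$F(x^+)-F(u)\le\frac{F(x)-F(u)}{1+\tau/2}\le e^{-\tau/3}\big(F(x)-F(u)\big).$$

**Conclusion.** By (6), at least $K/32$ iterations have $\ell_k(u)>0$. In particular $\tau<1$, so $\tau=Kt/(256W)$. The value $F(x)$ never increases, so the total contraction factor is at most

$$e^{-\tau K/96}\le\exp\Big(-\frac{K^2t}{2^{15}W}\Big).\qquad∎$$

## E Convergence Theory: The Full Simplex

### E.1 Proof of Theorem 4.3

**Part 1.** Apply Theorem 2.1 with $R^2=\log d$. The factor in (1) is at most $e^{-K^2t^2/R^2}$, and it vanishes when $K\ge R^2/t^2$.

**Part 2.** Take $p=\varepsilon x_0/2$, $W=\sqrt{2d/\varepsilon}$ and $u=(1-\varepsilon/2)x_\star+\varepsilon x_0/2$. Then $u\in\Delta_p$ is an $\varepsilon/2$-solution. Apply Theorem 4.1 to the restriction of $f$ to $\Delta_p$, starting at $x_0$, with $K$ chosen so that the contraction factor is at most $\varepsilon/2$.

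**Part 3.** We proceed in phases, maintaining a positive point $y\in\Delta$ such that

$$\sum_i\frac{z_i}{y_i}\le132\,d\qquad\text{for all }z\in\Delta\text{ with }f(z)\le f(y).\tag{7}$$

This holds for $y=x_0$. At the start of a phase, let $H=f(y)-f_\star$, $p=y/2$ and $W=\sqrt{264d}$. By (7) and Cauchy–Schwarz, every $z\in\Delta$ with $f(z)\le f(y)$ satisfies $\sum_iz_i/\sqrt{p_i}\le W$.

*Estimating the gap.* Run Algorithm 1 on the restriction of $f$ to $\Delta_p$, starting at $y$, with contraction factor $1/2$. Theorem 4.1, applied with the comparison point $(y+x_\star)/2$, shows that the observed decrease $\hat H$ lies in $[H/4,H]$. If $\hat H=0$, then $y$ is optimal and we stop. Otherwise set $\mu=\hat H/(8d)$, so that

$$H/32\le d\mu\le H/8 .$$

*Recentering.* Let $F(z)=f(z)-\mu\sum_i\log z_i$ on $\Delta_p$, and let $u$ be its minimizer. First-order optimality gives

$$f(z')-f(u)\ge\mu\sum_i\Big(\frac{z'_i}{u_i}-1\Big)\qquad\text{for all }z'\in\Delta_p .\tag{8}$$

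For any $z\in\Delta$, we may substitute $z'=(y+z)/2$ to obtain

$$\frac{f(y)+f(z)}2-f(u)\ge\mu\Big(\frac12\sum_i\frac{z_i}{u_i}-d\Big).\tag{9}$$

Taking $z=x_\star$ gives $f(u)-f_\star\le H/2+d\mu\le5H/8$. If $f(z)\le f(y)$, the left-hand side of (9) is at most $H\le32d\mu$, so

$$\sum_iz_i/u_i\le66\,d .\tag{10}$$

Since $f(u)\le f(y)$ and $F(u)\le F(y)$, the point $u$ is admissible in Theorem 4.1. By (7) and $\log a\le a$,

$$F(y)-F(u)\le H+\mu\sum_i\log(u_i/y_i)\le164\,d\mu .$$

Run Algorithm 1 on $F$ from $y$, with contraction factor $1/(1640d)$. Its output $y'$ satisfies $F(y')-F(u)\le\mu/10$. With $\rho_i=y'_i/u_i$, inequality (8) gives

$$\sum_i(\rho_i-1-\log\rho_i)\le1/10 .$$

Each summand is nonnegative, so every $\rho_i$ lies in $[1/2,2]$. Therefore

$$f(y')\le f(u)+\mu/10+d\mu\log2\le f(u)+d\mu\le f_\star+3H/4 .$$

Moreover, $f(y')\le f(y)$, $y'\ge u/2$ and (10) together imply (7) for $y'$.

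Each phase thus preserves (7), contracts the gap by $3/4$, and uses $O(d^{1/4}t^{-1/2}\sqrt{\log d})$ queries. After $O(L)$ phases we have an $\varepsilon$-solution.

**Part 4.** Start with $P_0=\Delta$. Let $y_k$ be the centroid of $P_k$, take $x_k^+\in\operatorname{brox}^t_f(y_k)$, and set

$$P_{k+1}=\{z\in P_k:\langle x_k^+/y_k,\,z\rangle\ge1\}.$$

Stop early if $P_{k+1}$ has zero $(d-1)$-dimensional volume. At the end, return the best of the points $x_k^+$.

Suppose that $x_0^+,\dots,x_{K-1}^+$ are all nonoptimal. Part 2 of Lemma A.3 and $\log a\le a-1$ give

$$\langle x_k^+/y_k,\,x_\star\rangle\ge1+\langle\log(x_k^+/y_k),\,x_\star\rangle\ge1+t^2,\qquad\langle x_k^+/y_k,\,y_k\rangle=1 .$$

So each cut is proper, passes through the centroid, and retains the simplex $(x_\star+t^2\Delta)/(1+t^2)$. Comparing volumes by means of Fact A.2,

$$(1+t^{-2})^{-(d-1)}\le(1-1/e)^K .$$

Hence an exact minimizer appears within $O(d\log(2/t))$ calls. ∎

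### E.2 Proof of Corollary 4.4

Since $\log(1+s)\ge(\log2)\min\{s,1\}$, we have

$$M\ge(\log2)\min\{\sqrt d/t,\ t^{-2}\}\ge\log2 .$$

Also $L\ge\log2$. Theorem 3.1 therefore gives

$$Q=\Omega\big(\min\{d,\sqrt M\}\big)=\Omega\big(\min\{d,\ d^{1/4}t^{-1/2},\ t^{-1}\}\big).$$

Together with parts 1, 3 and 4 of Theorem 4.3, this proves the first claim.

For $t^{-2/3}\le d\le t^{-2}$, the middle term is the smallest of the three, and part 2 of Theorem 4.3 proves the second claim.

Finally, suppose that $d\ge t^{-3}$. Then $t\sqrt d\ge d^{1/6}$, so $M\ge(\log d)/(6t^2)$. In addition, $t^{-2}\log d\le d^{2/3}\log d=O(d)$. Theorem 3.1 now matches part 1 of Theorem 4.3 up to an absolute constant. ∎
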